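\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\avg}{avg}

\title{What a Table Transformer Can Select:\\ The Sample Complexity of Amortized Variable Selection\\ with Row and Column Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabular foundation models are trained to imitate a Bayesian posterior, and their theory usually assumes that the imitation succeeds. We determine how much data the architecture itself needs. Let $Y=f(X_S)+\sigma\varepsilon$, where $f$ is any bounded function of a fixed number of $p$ independent covariates. The exact posterior finds $S$ from $O(\sigma^2\log p)$ rows. For transformers that attend along rows and columns we give the required number of rows explicitly, for every $f$ and every active variable, in terms of the interactions present in $f,f^2,f^3,\dots$. It is $\min(\sigma^2p,\sigma^4)$ for $\sin(x_1x_2)$ and $\sigma^2p^{k-1}$ for a product of $k$ signs. Above this threshold, plain row and column averages find the variable. Below it, no choice of weights ranks the variable above an irrelevant one or uses it in prediction. For fixed head dimension, polylogarithmic width, depth and logits, and polynomially bounded weights, the two bounds match up to logarithmic factors once $\sigma$ exceeds a power of $\log p$. At a fixed noise level there is a dichotomy: polylogarithmically many rows suffice, or nearly $p$ are necessary. Hence uniform amortization, the assumption under which SelectPFN is selection consistent, fails for such networks at a fixed two-variable truth. Head dimension of order $\log p$ is exactly where this failure ends. No hardness conjecture is used. The main tool is a communication inequality that exploits both axes of the table at once.
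\end{abstract}

\section{Introduction}\label{sec:intro}

A variable can matter only in combination with others, as in genetic epistasis, and finding such variables among many candidates is a central purpose of nonlinear variable selection. Statistically the task is cheap: the sample size has to grow only like the logarithm of the number $p$ of candidates. Prior-data fitted networks \citep[PFNs;][]{muller} promise to deliver this efficiency without a search. A transformer is trained once on simulated tables, and one forward pass then approximates the posterior for a new table. TabPFN \citep{hollmann} does this for prediction, and SelectPFN \citep{luo} for inclusion probabilities.

Existing theory describes the posterior being imitated. \citet{luo} shows that it detects a variable once the information index $n\kappa_j^2/\sigma^2$ is of order $\log(1/\omega)$, where $\kappa_j$ is the effect of the variable and $\omega$ the prior weight of the right structure. To pass from the posterior to the network at a fixed truth, that paper needs a \emph{uniform amortization} assumption. It shows that a small training loss does not supply this assumption, concludes that it has to come from the architecture, and names this as its main open problem.

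We determine what the architecture can supply. Cells of a table transformer exchange information along rows and along columns, through heads whose dimension does not grow with the table. We prove that this changes the sample complexity of selection, and we compute the new sample complexity for every bounded sparse regression function. The lower bound holds even for a network built with knowledge of $f$ and $\sigma$, so it covers every meta-prior, loss and optimizer.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Sample complexity.} An explicit quantity $n_j^*$ is the number of rows that a table transformer needs to find variable $j$, with matching upper and lower bounds (Theorem~\ref{thm:main}). The lower bound also applies to in-context prediction.
\item \emph{Failure of uniform amortization.} At a fixed truth the network may need nearly $p$ rows where the posterior needs $\log p$ (Theorem~\ref{thm:fixed}). In between, the best achievable selection loss can be asymptotically that of ignoring the data (Corollary~\ref{cor:gap}).
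\item \emph{The role of head dimension.} The fixed-truth lower bound holds for head dimension $o(\log p)$ and is false for head dimension $C\log p$ (Proposition~\ref{prop:head}).
\item \emph{A two-axis inequality.} Theorem~\ref{thm:comm} bounds the information gained by any interactive protocol that combines short messages about each row with short messages about each column. Neither restriction alone gives Theorem~\ref{thm:main}.
\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related} and the model is defined in Section~\ref{sec:model}. The results are stated in Section~\ref{sec:theory}, their limits in Section~\ref{sec:discussion}, and their proofs in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\subsection{Amortized selection and tabular architectures}
\citet{luo}, \citet{zhu} and \citet{melikechi} train PFNs to select variables. The first two identify the minimizer of the training loss over a sufficiently rich function class with the posterior inclusion probabilities. \citet{nagler} studies the bias and variance of a fixed PFN. \citet{zhao} compare alternating-axis and row-token models under sparse linear priors and explain why the former are better aligned with sparsity. Our question is what the best network of either kind can do when the signal contains interactions and $p$ is large.

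\subsection{Leap complexity}
\citet{abbe} introduce the leap of a sparse function, the largest number of variables that must be acquired at once, and conjecture that it governs online stochastic gradient descent. \citet{joshi} characterize the query complexity of learning such functions under general product measures. \citet{damian} show how transformations of the response change the corresponding exponent for single-index models. Our threshold is a leap in which each power of the response has its own price. Query lower bounds do not apply to a transformer, which sees the actual sample and reuses it in every layer. \citet{celentano} allow such reuse for first-order methods, with a fixed number of iterations and $n$ proportional to $p$.

\subsection{Lower bounds through communication}
Communication complexity yields worst-case lower bounds for one attention layer \citep{sanford23}, for kernelized attention \citep{sanford24} and for decoders of constant depth \citep{chen}. We borrow this viewpoint, together with the polynomial approximation of softmax of \citet{alman}. The closest statistical results are those of \citet{dagan} and \citet{dudeja}, who distribute the \emph{rows} among players; see also \citet{garg}. They show that sample size times memory times passes must be about $p^k/\rho^2$ to find a $k$-way correlation of strength $\rho$, provided $\rho$ is below a suitable negative power of $p$.

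A proviso of this kind cannot be avoided by an argument about memory. With about $p$ bits one can store $\sigma^2\log p$ rows of $p/\sigma^2$ random columns, search them, and repeat. This finds a $k$-way parity from about $\sigma^{2k+2}$ rows, far fewer than $\sigma^2p^{k-1}$ when $\sigma$ is moderate. Distributing only the \emph{columns} fails too: players who exchange about $n$ bits can publish enough complete rows as soon as $n\approx\sigma^2p$. Our inequality keeps both constraints.

\section{Model}\label{sec:model}

\subsection{Problem setup}
Fix a probability law $\nu$ on $\mathbb R$ and a bounded measurable $f:\mathbb R^s\to\mathbb R$. Every argument is relevant: $\kappa_j^2=\E\Var(f\mid X_{-j})>0$ for $j\in[s]=\{1,\dots,s\}$, under $\nu^s$. A uniformly random injection $\iota:[s]\to[p]$ places the variables in the table. The data are
\[
x_{ic}\overset{\rm iid}{\sim}\nu,\qquad y_i=f(x_{i\iota})+\sigma\varepsilon_i,\qquad\varepsilon_i\overset{\rm iid}{\sim}N(0,1),\qquad i\le n,\ c\le p,
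\]
where $x_{i\iota}=(x_{i\iota(1)},\dots,x_{i\iota(s)})$. There is also an unlabelled query row $x_*$. We let $p\to\infty$, with $\sigma\ge1$ and with $n$ and $\sigma$ at most polynomial in $p$. Any fixed positive noise level is covered by rescaling $f$. For a column-equivariant network, statements averaged over $\iota$ hold for each $\iota$.

\subsection{Background: table transformers}
\paragraph{Architecture.} There is a state $h_{ic}\in\mathbb R^d$ for each row $i\in[n]\cup\{*\}$ and each column $c\in\{0,\dots,p\}$, column $0$ being the response column. Initially $h_{ic}$ is an arbitrary measurable function of $(i,c,x_{ic},y_i)$, omitting entries that do not exist, and of a random seed. Then $H\ge1$ layers are applied. An attention layer has its own maps $Q,K,V,F$ and computes
\[
h_{ic}\leftarrow F\bigg(h_{ic},\ \frac{\sum_{h'}e^{\langle Q(h_{ic}),K(h')\rangle}V(h')}{\sum_{h'}e^{\langle Q(h_{ic}),K(h')\rangle}}\bigg).
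\]
In a \emph{row layer}, $h'$ ranges over the cells of row $i$. In a \emph{column layer}, it ranges over the training cells of column $c$. The maps $Q,K$ take values in the ball of radius $\sqrt B$ in $\mathbb R^r$, and we call $r$ the head dimension; $r=0$ gives plain averaging. All four maps are $\Lambda$-Lipschitz and $\|V\|\le\Lambda$, where by convention $\Lambda\ge\max(B,d,p)$. We also allow \emph{token layers}, which apply to the whole of column $0$ any map that is $\Lambda$-Lipschitz for the norm $\max_i\|h_{i0}\|$. The scores $q_c\in[0,1]$ and the prediction $\hat y$ are the first coordinates of the final $h_{*c}$ and $h_{*0}$.

Several heads, attention pooling and inducing points are obtained by increasing $H$ and $d$. So is standardization of clipped inputs with a variance floor. Token layers permit attention of any head dimension between row embeddings. The definition thus covers the layouts of TabPFN v2, SelectPFN and TabICL \citep{qu}, with any positional embeddings.

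\paragraph{Capacity.} We summarize the size of a network by
\[
b=d\,g\binom{g+r}{r},\qquad g=\lceil B+H\log\Lambda\rceil .
\]
Always $b\ge\log p$. If $r$ is fixed and $d,H,B,\log\Lambda$ are polylogarithmic in $p$, so is $b$. This includes every fixed network with layer normalization, applied to larger and larger tables, even if its logits are rescaled by $\log n$ or $\log p$.

\subsection{Inferential targets}
A sequence of networks \emph{finds} variable $j$ if, with probability tending to one, $q_{\iota(j)}=1$ and $q_c=0$ for every inactive column $c$. Let $J$ be a uniformly chosen inactive column. The sequence is \emph{blind} to $j$ if
\begin{equation}\label{eq:blind}
\sup_u\Big\{\Prob\big(q_{\iota(j)}\ge u+\Lambda^{-1}\big)-\Prob(q_J\ge u)\Big\}\to0
\quad\text{and}\quad
\E\big(\hat y-f(x_{*\iota})\big)^2\ge\kappa_j^2-o(1).
\end{equation}
The first condition says that power does not exceed the false-positive rate, at any threshold, up to the resolution $1/\Lambda$. The second says that the prediction is no better than the best one that ignores $x_j$.

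\section{Theory}\label{sec:theory}

\paragraph{Status of the assumptions.} The results use only the model of Section~\ref{sec:model}. Nothing is assumed about training or about computational hardness. Constants may depend on $f$ and $\nu$.

\subsection{Chains of interactions set the sample size}\label{sec:main}

Write $G=\sum_{T\subseteq[s]}G_T$ for the Hoeffding decomposition of a function $G$ under $\nu^s$. Thus $G_T$ depends only on $x_T$ and has mean zero in each of these variables. The \emph{order} of a nonempty set $T$ is the first power of $f$ in which it appears:
\[
e(T)=\min\{e\ge1:(f^e)_T\ne0\},\qquad\min\emptyset=\infty .
\]
A \emph{chain to $j$} is a sequence $T_1,\dots,T_l$ of sets of finite order, with $j\in T_l$, whose new parts $N_u=T_u\setminus(T_1\cup\dots\cup T_{u-1})$ are nonempty. Define
\begin{equation}\label{eq:nstar}
n_j^*=\min_{\text{chains to }j}\ \max_{u\le l}\ \sigma^{2e(T_u)}\,p^{|N_u|-1}.
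\end{equation}
A chain exists because $\kappa_j>0$. Each further power of the response costs a factor $\sigma^2$, and each further variable that has to be discovered in the same step costs a factor $p$.

\begin{theorem}[Sample complexity of table transformers]\label{thm:main}
There is a constant $C$ such that the following hold for every $j\in[s]$.
\begin{enumerate}
\item[(i)] If $n\ge n_j^*(\log p)^C$, some network finds $j$. It has constant depth, width $O(\log p)$ and capacity $O(\log^2p)$. It uses only row and column averages and i.i.d.\ random column embeddings.
\item[(ii)] If $n\le n_j^*/b^C$ and $\sigma\ge b^C$, every network of capacity $b$ is blind to $j$.
\end{enumerate}
\end{theorem}

In particular, if $\sigma^2=p^\alpha$ for any $\alpha>0$, the optimal sample size over all networks of capacity $p^{o(1)}$ is $n_j^*p^{o(1)}$. Depth and softmax attention do not improve the exponent that averaging attains. Table~\ref{tab:examples} evaluates \eqref{eq:nstar}, mostly for functions of the kind in the interaction-only family of \citet{luo}. For a product of $k$ signs, the correct structure has prior weight $\omega\asymp p^{-k}$. The posterior needs an information index of order $\log(1/\omega)$, and the network needs about $1/(p\omega)$. For $\sin(x_1x_2)$ the network has a second route, since $f^2$ has main effects. That route requires the square of the Bayesian sample size, up to logarithms.

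\begin{table}[t]
\centering
\caption{The threshold for $x_1$ under standard Gaussian covariates. In every case the exact posterior needs only $O(\sigma^2\log p)$ rows.}\label{tab:examples}
\begin{tabular}{ll}
\toprule
$f$ & $n_1^*$\\
\midrule
additive & $\sigma^2$\\
$\sin(x_1x_2)$ & $\min(\sigma^2p,\ \sigma^4)$\\
$\tanh(x_1)\cdots\tanh(x_k)$ & $\min(\sigma^2p^{k-1},\ \sigma^4)$\\
$\sign(x_1)\cdots\sign(x_k)$ & $\sigma^2p^{k-1}$\\
$\sign(x_1)\sign(x_2)\tanh(x_3)$ & $\min\{\sigma^2p^2,\ \max(\sigma^4,\sigma^2p)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Uniform amortization fails at a fixed truth}\label{sec:fixed}

Call $j$ a \emph{staircase variable} if some chain to $j$ has $|N_u|=1$ for all $u$. When $\sigma$ is fixed, Theorem~\ref{thm:main}(i) finds such variables from polylogarithmically many rows. All others are exponentially more expensive.

\begin{theorem}[Lower bound at every noise level]\label{thm:fixed}
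There is a constant $C$ such that, if $j$ is not a staircase variable and $n\le p/b^C$, every network of capacity $b$ is blind to $j$, whatever $\sigma$.
\end{theorem}

At fixed $\sigma$ this matches Theorem~\ref{thm:main}(i) whenever $j$ has a chain with all $|N_u|\le2$.

To state the consequence for training, take the model of Section~\ref{sec:model} as the meta-prior. Let $\gamma_c$ indicate that column $c$ is active, and let $\pi_c$ be its posterior inclusion probability. Following \citet{luo}, the selection loss $L_{\rm sel}$ is the expected log loss of $q_c$ for $\gamma_c$, averaged over the columns. The amortization gap $\Delta$ is its excess over the loss of $\pi$. The constant output $q_c=s/p$ has loss $(s+o(1))\log p/p$.

\begin{corollary}[A gap that training cannot close]\label{cor:gap}
Let $n\ge C\sigma^2\log p$ with $C$ large enough, and suppose that Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:fixed} applies to $k\ge1$ of the active variables. Then the loss of $\pi$ is $o(1/p)$, and
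\[
\Delta\ge(k-o(1))\,\frac{\log p}{p}.
\]
If $L_{\rm sel}=O(\log p/p)$, then $q_{\iota(j)}\to0$ and $\pi_{\iota(j)}\to1$ in probability for each of these variables.
\end{corollary}

Take $f=\sign(x_1)\sign(x_2)$, Gaussian covariates, $\sigma=1$ and $n=\lfloor\sqrt p\rfloor$. The posterior is selection consistent. Yet no network of capacity $p^{o(1)}$ improves on the constant output to leading order, and every network that does at least as well as that output misses both variables. Uniform amortization in the sense of \citet[Assumption~5]{luo}, which asks $q_c$ and $\pi_c$ to lie on the same side of $1/2$, is therefore false here. The meta-prior is not the cause, since it puts all its weight on the right family. Nor is running time: testing all pairs takes $O(np^2)$ operations, like one row layer.

\subsection{Head dimension $\log p$ is the boundary}\label{sec:head}

Suppose that $H=O(1)$ and that $d,B,\log\Lambda$ are $O(\log p)$. Then $g=O(\log p)$, so $r=o(\log p)$ gives $b=p^{o(1)}$. In the example above such networks need $p^{1-o(1)}$ rows. The condition on $r$ cannot be relaxed.

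\begin{proposition}[Logarithmic heads suffice for a pair]\label{prop:head}
Let $f=\sign(x_1)\sign(x_2)$ and $\nu=N(0,1)$, and fix $\sigma$. A network with row position embeddings, $H=2$, and $r,d,B,\log\Lambda=O(\log p)$ finds both variables from $O(\log p)$ rows.
\end{proposition}

\subsection{An inequality that uses both axes of the table}\label{sec:comm}

Consider an array $X=(x_{ivc})$ with rows $i\le n$, blocks $v\le k$ and columns $c\le m$ within each block. Under $P_0$ its entries are i.i.d.\ with law $\nu$. For $\iota\in[m]^k$, let
\[
\frac{dP_\iota}{dP_0}=\prod_{i=1}^n\big(1+\varphi_i(x_{i1\iota_1},\dots,x_{ik\iota_k})\big),
\]
where $\varphi_i$ has mean zero and its Hoeffding components satisfy $|(\varphi_i)_N|\le\epsilon_N$ for $\emptyset\ne N\subseteq[k]$. Put
\[
\epsilon=\sum_N\epsilon_N,\qquad\theta=n\sum_N\epsilon_N^2\,m^{1-|N|}.
\]
In a \emph{two-axis protocol}, bits are written on a public board in a fixed order, and each bit may depend on all earlier ones. \emph{Local} player $(i,v)$ sees the part $x_{iv}$ of row $i$ in block $v$ and writes at most $a$ bits. \emph{Global} player $v$ sees the whole block $X_v$. The global players write $M$ bits in total. Let $Z$ be the final board, and let $P^Z$ denote its law under $P$.

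\begin{theorem}[Two-axis inequality]\label{thm:comm}
Suppose $\epsilon\le1/(4k+4)$. For $\eta\in(0,1)$ let $\beta=1+a+\log(1/\eta)$. Then
\[
\avg_\iota\TV(P_\iota^Z,P_0^Z)\le2nk\eta+C_k\bigg[\beta^k\theta+\Big(\beta^{k+1}\theta\,\frac Mm\Big)^{1/2}+\epsilon\beta\,\frac Mm\bigg]^{1/2},
\]
where $C_k$ depends only on $k$.
\end{theorem}

The board can reveal a great deal about each column, about $na/m$ bits. The proof shows that all but $O(\beta M/m)$ of this information, measured through squared biases, is a product over rows. A product measure exposes an interaction only in rows where all its variables but one are biased at the same time, and such rows are rare. The remainder is handled by a coupling that inserts the interaction without changing the posterior law of any single block.

\section{Discussion}\label{sec:discussion}

\paragraph{What the theory says about design.} Giving a structure weight in the meta-prior is necessary for detecting it \citep{luo}. On wide tables it is not sufficient, and the remedy has to be architectural. Proposition~\ref{prop:head} gives one remedy for strong pairwise signals. Another candidate is to sum the feature-attention logits over rows, as in the tied attention of \citet{rao}. Such a layer forms the statistics $\sum_iy_i\psi(x_{ic})\psi'(x_{ic'})$ for all pairs of columns and lies outside our model.

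\paragraph{Limitations.}
\begin{itemize}
\item \emph{Scale.} The results are asymptotic in $p$. They give no numerical bound for heads of dimension 32 at $p=500$.
\item \emph{Design.} Covariates are independent, $f$ is bounded and $s$ is fixed.
\item \emph{Training.} Theorem~\ref{thm:main}(i) constructs weights, depending on $f$, $\nu$ and $\sigma$. It does not show that training finds them. It uses random column embeddings, which TabPFN v2 has and SelectPFN does not.
\item \emph{Three or more new variables at fixed noise.} If every chain has a step with $|N_u|\ge3$ and $\sigma$ is fixed, our lower bound stops at $p^{1-o(1)}$ and does not match. There is a barrier here. With $n\ge p$ and positional embeddings, a row average followed by a column average can apply any wiring to numbers stored in the columns. Networks of polylogarithmic capacity can then evaluate Boolean circuits of linear size and logarithmic depth on $O(\log p)$ rows of signs. Blindness to a three-way parity at $n=p$ would thus give an explicit function without such circuits, a problem open since \citet{valiant}. Polylogarithmic noise avoids the barrier.
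\end{itemize}

\paragraph{Extensions.} Theorem~\ref{thm:comm} does not use Gaussian noise, so it also applies to classification with weak effects. Correlated designs, and the threshold for tied attention, remain open.

\appendix
\section{Proofs}\label{app:proofs}

For measures, $\|\cdot\|$ is the total mass norm, so Pinsker's inequality reads $\|P-P'\|^2\le2\KL(P\|P')$. A variable $G$ has \emph{variance proxy} $w$ if $\E e^{t(G-\E G)}\le e^{t^2w/2}$ for all real $t$. Besides the inequalities of Hoeffding and Azuma, we use the following standard facts \citep[see][]{blm}.
\begin{itemize}
\item[(F1)] If $G$ has variance proxy $w$ under $P$, then $(\E_{P'}G-\E_PG)^2\le2w\,\KL(P'\|P)$.
\item[(F2)] If $\E e^{(G-c)^2/w}\le e$ for some constant $c$, then $G$ has variance proxy $Cw$.
\item[(F3)] The divergence of a law from a product measure is at least the sum of the divergences of its marginals.
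\item[(F4)] For i.i.d.\ $G_i$ and $t\ge2$, $\|n^{-1}\sum_i(G_i-\E G_i)\|_{L_t}\le C\sqrt{t/n}\,\|G_1\|_{L_t}$.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:comm}}

\begin{lemma}[Marginals under a bounded tilt]\label{lem:tilt}
Let $\rho\le e^\beta\nu^m$ be a probability measure, with $\beta\ge1$, and let $\mu$ be any probability measure on $\mathbb R^m$. Their one-coordinate marginals satisfy
\[
\sum_c\|\rho^c-\nu\|^2\le2\beta,\qquad\sum_c\|\mu^c-\rho^c\|^2\le C\beta\,\KL(\mu\|\rho).
\]
\end{lemma}
\begin{proof}
The first bound follows from Pinsker's inequality and (F3). For the second, choose $|\psi_c|\le1$ with $\int\psi_c\,d(\mu^c-\rho^c)=\|\mu^c-\rho^c\|$. For a unit vector $t$, let $G=\sum_ct_c(\psi_c(x_c)-\int\psi_c\,d\nu)$. Under $\nu^m$ it is centred with variance proxy 1, so $\E_{\nu^m}e^{G^2/4}\le\sqrt2$. Hence $\E_\rho e^{G^2/4}\le e^{2\beta}$, and $\E_\rho e^{G^2/(8\beta)}\le e$ by Jensen's inequality. By (F2) and (F1), $(\sum_ct_c\|\mu^c-\rho^c\|)^2\le C\beta\,\KL(\mu\|\rho)$. Maximize over $t$.
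\end{proof}

The row-by-row coupling below is in the style of \citet{marton}. The lower bound it yields plays the role of reverse hypercontractivity \citep{mossel}.

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Constants depend only on $k$.

\emph{Step 1 (smoothing).} Let each local player, independently with probability $\eta$, be faulty and write only fair coins. Under every hypothesis this moves the law of $Z$ by at most $nk\eta$ in total variation. We work with the modified protocol, for which
\[
\Prob(Z=z\mid X)=\prod_v\Big(I_v(z,X_v)\prod_iK_{iv}(z,x_{iv})\Big).
\]
Here $I_v\in\{0,1\}$ indicates that the bits of global player $v$ agree with $X_v$, and $K_{iv}\in[\eta2^{-a},1]$. By the inequalities of Pinsker and Jensen, it suffices to bound $\avg_\iota\KL(P_0^Z\|P_\iota^Z)$ by a constant times the bracket in the theorem.

\emph{Step 2 (two posteriors).} Let $\bar P$ be the joint law of $(X,Z)$ when $X\sim P_0$ and the global bits are replaced by fair coins. This replaces $\prod_vI_v$ by $2^{-M}$, so $P_0\le2^M\bar P$ as joint laws. Given $Z=z$, the law of $X$ under $\bar P$ is a product $\bigotimes_{i,v}\rho_{iv}$ with $\rho_{iv}\le e^\beta\nu^m$. The same is true given any prefix of $z$.

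Under $P_0$, the law of $X$ given $z$ is a product $\mu=\bigotimes_v\mu_v$ over blocks. Let $\mu_{iv}$ be the conditional law of $x_{iv}$ under $\mu_v$, given the earlier rows of block $v$. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(P_0^Z\|\bar P^Z)+\E_0\sum_{i,v}\KL(\mu_{iv}\|\rho_{iv})=\KL(P_0\|\bar P)\le M .
\end{equation}

\emph{Step 3 (one-column marginals).} Let $\alpha_{ivc}=\|\rho_{iv}^c-\nu\|$ and $\delta_{ivc}=\|\mu_{iv}^c-\rho_{iv}^c\|$. For a given $\iota$ write $\delta_{iv}=\delta_{iv\iota_v}$ and
\[
A_{iv}=\sum_N\epsilon_N\prod_{u\in N\setminus\{v\}}\alpha_{iu\iota_u}.
\]
By Lemma~\ref{lem:tilt}, $\avg_c\alpha_{ivc}^2\le2\beta/m$ for every $z$. The coordinates of a uniform $\iota$ are independent, and $|N\setminus\{v\}|\ge|N|-1$. Together with the second half of Lemma~\ref{lem:tilt} and \eqref{eq:chain}, this yields
\begin{equation}\label{eq:AD}
\avg_\iota\sum_{i,v}A_{iv}^2\le C\beta^k\theta,\qquad\avg_\iota\E_0\sum_{i,v}\delta_{iv}^2\le C\beta M/m .
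\end{equation}

\emph{Step 4 (a coupling that preserves each block).} Fix $\iota$ and a board $z$ with $P_0(z)>0$, and regard $\varphi_i$ as a function of row $i$. Then $P_\iota(z)/P_0(z)=\E_\mu\prod_i(1+\varphi_i)$. Under $\mu$, row $i$ given the earlier rows has law $\lambda_i=\bigotimes_v\mu_{iv}$. Define
\[
\bar\varphi_i=\E_{\lambda_i}\varphi_i,\qquad\varphi_{iv}=\E_{\lambda_i}[\varphi_i\mid x_{iv}],\qquad
D_i=\bar\varphi_i+\sum_v(\varphi_{iv}-\bar\varphi_i),\qquad\varphi_i'=\varphi_i-D_i .
\]
Then $|\varphi_i'|\le(2k+2)\epsilon\le\frac12$ and $\E_{\lambda_i}[\varphi_i'\mid x_{iv}]=0$ for every $v$.

Let $\Gamma$ be the law that draws the rows in order, row $i$ from $(1+\varphi_i')\lambda_i$. Under $\Gamma$, the conditional law of $x_{iv}$ given all earlier rows is still $\mu_{iv}$, which depends only on the earlier rows of block $v$. Therefore $X_v$ has law $\mu_v$ under $\Gamma$. In particular $\delta_{iv}$ has the same law under $\Gamma$ as under $\mu$, while $A_{iv}$ is a constant.

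From $\log(1+t)\ge t-t^2/(1+t)$ we obtain
\[
(1+\varphi_i')\log\frac{1+\varphi_i}{1+\varphi_i'}\ge D_i-\frac{D_i^2}{1+\varphi_i}\ge D_i-2D_i^2 .
\]
Also $\E_{\lambda_i}D_i=\bar\varphi_i$, and $\E_{\lambda_i}D_i^2\le\sum_v\|\varphi_{iv}\|_\infty^2$ by orthogonality. Since $d\Gamma/d\mu=\prod_i(1+\varphi_i')$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\frac{P_\iota(z)}{P_0(z)}=\log\E_\Gamma\prod_i\frac{1+\varphi_i}{1+\varphi_i'}
\ge\sum_i\E_\Gamma\Big[\bar\varphi_i-2\sum_v\|\varphi_{iv}\|_\infty^2\Big].
\end{equation}

\emph{Step 5 (expansion around the product posterior).} The component $(\varphi_i)_N$ has $\nu$-mean zero in each of its variables. Integrating such a variable against $\rho_{iu}^{\iota_u}$ is therefore the same as integrating it against $\rho_{iu}^{\iota_u}-\nu$. Hence the integral of $\varphi_i$ against $\bigotimes_{u\ne v}\rho_{iu}$ is at most $A_{iv}$ in absolute value. Write $\rho_i=\bigotimes_v\rho_{iv}$, substitute $\mu_{iu}=\rho_{iu}+(\mu_{iu}-\rho_{iu})$, and expand:
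\[
\|\varphi_{iv}\|_\infty\le A_{iv}+\epsilon\sum_u\delta_{iu},\qquad
|\bar\varphi_i-\E_{\rho_i}\varphi_i|\le\sum_vA_{iv}\delta_{iv}+C\epsilon\sum_v\delta_{iv}^2 .
\]
The first bound replaces one factor at a time. In the second, the last term collects the products with at least two differences, using $\delta_{iv}\le2$.

Insert these bounds in \eqref{eq:jensen}, replace $\Gamma$ by $\mu$ using Step 4, and average over $z\sim P_0^Z$ and $\iota$. By \eqref{eq:AD} and Cauchy--Schwarz,
\begin{equation}\label{eq:almost}
\avg_\iota\KL(P_0^Z\|P_\iota^Z)\le|\E_0G(Z)|+C\Big[\beta^k\theta+(\beta^{k+1}\theta M/m)^{1/2}+\epsilon\beta M/m\Big],
\end{equation}
where $G(z)=\sum_i\avg_\iota\E_{\rho_i}\varphi_i$.

\emph{Step 6 (the linear term).} Under $\bar P$, $G(Z)$ is the conditional expectation given $Z$ of the centred variable $\sum_i\avg_\iota\varphi_i$. Consider its Doob martingale along the bits of $Z$. After every prefix, the contribution of one row is at most $\tau=\sum_N\epsilon_N(2\beta/m)^{|N|/2}$ in absolute value, by Step 2 and the bound on $\alpha$ in Step 3. A global bit is a fair coin and changes nothing. Each of the at most $nka$ local bits changes only the contribution of its own row. By Azuma's inequality, $G$ has variance proxy $4nka\tau^2\le C\beta^{k+1}\theta/m$ under $\bar P$. Now (F1) and \eqref{eq:chain} give $|\E_0G|\le C(\beta^{k+1}\theta M/m)^{1/2}$. With \eqref{eq:almost} this completes the proof.
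\end{proof}

\subsection{Two tools: simulating a network and deducing blindness}\label{app:tools}

Fix $U\subset[s]$ with $j\notin U$, and let $U^c=[s]\setminus U$, $k=|U^c|$ and $m=\lfloor(p-s)/s\rfloor$. We draw $(\iota,J)$ in two stages. First draw a uniformly random \emph{layout}: the positions $\iota|_U$, one block of $m$ columns for each $v\in U^c$, and a column $J$, all disjoint. Then draw $\iota(v)$ uniformly from block $v$. This gives $(\iota,J)$ the law of Section~\ref{sec:model}.

Let $P_\iota$ be the law of the data and the seed. Let $P_0$ be the law obtained when, in generating each $y_i$, the arguments of $f$ in $U^c$ are replaced by unobserved independent draws from $\nu$. It depends only on $\iota|_U$. The \emph{public information} $W$ consists of the seed, the responses, the query row and all columns outside the blocks. Given the layout, $W$ has the same law under $P_0$ and every $P_\iota$.

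Given $W$, the training entries in the blocks are i.i.d.\ $\nu$ under $P_0$. Under $P_\iota$ they have the density of Section~\ref{sec:comm}, with
\begin{equation}\label{eq:phi}
1+\varphi_i=\frac{R_i}{\int R_i\,d\nu^{k}},\qquad
R_i=\exp\Big(\frac{y_if}{\sigma^2}-\frac{f^2}{2\sigma^2}\Big)=\sum_{e\ge0}\frac{\mathrm{He}_e(y_i/\sigma)}{e!\,\sigma^e}\,f^e .
\end{equation}
Here $f$ is viewed as a function of $x_{U^c}$, with $x_U$ fixed at its value in row $i$, and $\mathrm{He}_e$ is the monic Hermite polynomial.

\begin{lemma}[Simulation]\label{lem:sim}
There is $C_0=C_0(s)$ such that, for large $p$ and every layout, a network of capacity $b$ has approximate outputs $\tilde q_c,\tilde y$, within $1/(4\Lambda)$ of $q_c,\hat y$ on every input, with the following properties.
\begin{enumerate}
\item[(a)] They are functions of $W$ and the board of a two-axis protocol, depending on $W$, with $a\le b^{C_0}$ and $M\le mb^{C_0}$.
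\item[(b)] There is also a protocol with global players only, who write at most $nb^{C_0}$ bits. In it $\tilde y$ and $\tilde q_J$ are functions of $W$ and the board, and player $v$ knows $\tilde q_c$ for the columns of block $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so each layer is $\Lambda^5$-Lipschitz for the norm $\max_{i,c}\|h_{ic}\|$. It is therefore enough to evaluate each attention output, on the current approximate states, with error at most $e^{-8g}\le\Lambda^{-5H-3}$.

On $[-B,B]$ the exponential is within $e^{-20g}$ of its Taylor polynomial of degree $C'g$, for an absolute integer $C'$. At $\langle Q,K\rangle$ this polynomial equals $\sum_{|w|\le C'g}Q^wK^w/w!$, a sum over multi-indices $w$. Their number is $\binom{C'g+r}{r}\le\binom{g+r}{r}^{C'}$. Divide the numerator and denominator of the attention by the number of attended cells. The denominator is then at least $e^{-g}$, and $\|V\|\le e^g$. So the output is determined, to the required accuracy, by $Q(h_{ic})$ and the averages of $K^wV$ and $K^w$ over the attended cells. These averages and their coefficients are at most $\Lambda^{C'g+1}$, so each can be rounded to $b^{O(1)}$ bits.

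In a row layer, player $(i,v)$ writes the rounded contribution of its cells to the averages of training row $i$. In a column layer, global player $v$ writes the rounded averages of each of its columns. By induction, each approximate state is a function of the cell's own entry, $W$ and the board, so these messages can be computed. The states outside the blocks and those of the query row are known to everyone. In particular, token layers need no communication. This proves (a).

For (b), global player $v$ keeps its column averages private and writes only its contributions to the averages of the $n+1$ rows. It knows all states in its block, and everyone knows the states outside the blocks.
\end{proof}

\begin{lemma}[From total variation to blindness]\label{lem:blind}
Suppose that the total variation distance between the laws of $(W,\tilde y,\tilde q_{\iota(j)},\tilde q_J)$ under $P_\iota$ and $P_0$, averaged over the layout and $\iota$, tends to zero. Then the network is blind to $j$.
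\end{lemma}
\begin{proof}
Under $P_0$ and given $\iota|_U$, both $\iota(j)$ and $J$ are uniform on the remaining columns and independent of the data and the seed. So $q_{\iota(j)}$ and $q_J$ have the same law. Passing through $\tilde q$ twice gives, uniformly in $u$,
\[
\Prob(q_{\iota(j)}\ge u+\tfrac1\Lambda)\le P_0(q_{\iota(j)}\ge u+\tfrac1{2\Lambda})+o(1)
=P_0(q_J\ge u+\tfrac1{2\Lambda})+o(1)\le\Prob(q_J\ge u)+o(1).
\]
For prediction, clipping $\hat y$ at $\pm\|f\|_\infty$ can only reduce the loss. The clipped loss is bounded and Lipschitz in $\hat y$, so its mean is within $o(1)$ of its mean under $P_0$. Under $P_0$, given the layout, $(\hat y,x_*)$ is independent of $\iota|_{U^c}$. The risk is thus at least $\E f^2-\E(\avg_\iota f(x_{*\iota}))^2$. Two independent draws of $\iota|_{U^c}$ share no column with probability $1-O(1/m)$, so the subtracted term tends to $\E(\E[f\mid X_U])^2$. Finally $\E\Var(f\mid X_U)\ge\kappa_j^2$, because $j\notin U$.
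\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1 (the cheaper variables).} Let $U=\{v:n_v^*<n_j^*\}$. Every $T\not\subseteq U$ of finite order satisfies
\begin{equation}\label{eq:closed}
\sigma^{2e(T)}p^{|T\setminus U|-1}\ge n_j^* .
\end{equation}
To see this, concatenate optimal chains to the members of $U$ and delete the steps that add nothing. New parts can only shrink, so each step costs less than $n_j^*$, and the union of the sets is $U$. If \eqref{eq:closed} failed, appending $T$ would show that $T\subseteq U$.

\emph{Step 2 (the size of each interaction).} Let $L=\log p$. With probability tending to one, $|y_i|/\sigma\le L$ for all $i$; fix such a $W$. For $\emptyset\ne N\subseteq U^c$ let $e_N=\min\{e(T):T\setminus U=N\}$. The $N$-component of $f^e$ as a function of $x_{U^c}$ is $\sum_{T\setminus U=N}(f^e)_T$, which vanishes almost surely for $e<e_N$. If $e_N=\infty$, \eqref{eq:phi} gives $(\varphi_i)_N=0$.

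Otherwise we use Taylor's theorem. The $e$-th derivative of $t\mapsto\exp(ty_i/\sigma-t^2/2)$ is this function times $\mathrm{He}_e(y_i/\sigma-t)$. Since $\sigma\ge L$, it is at most $C_eL^e$ for $|t|\le\|f\|_\infty/\sigma$. The terms with $e\ge e_N$ in \eqref{eq:phi} therefore sum to $O((L/\sigma)^{e_N})$. Moreover $R_i$ is bounded below, and Hoeffding projections increase the supremum norm by at most a factor $2^k$. So we can take $\epsilon_N=C'(L/\sigma)^{e_N}$. By \eqref{eq:closed} and $m\asymp p$,
\[
\epsilon=O(L/\sigma),\qquad\theta\le L^{O(1)}\,n/n_j^* .
\]

\emph{Conclusion.} Conditionally on the layout and $W$, apply Theorem~\ref{thm:comm} to the protocol of Lemma~\ref{lem:sim}(a), with $\eta=1/(np)$. The quantities $L$, $\beta$ and $M/m$ are bounded by fixed powers of $b$. If $\sigma\ge b^C$ and $n\le n_j^*/b^C$ with $C$ large enough, the bound tends to zero. Lemma~\ref{lem:blind} applies.
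\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix an optimal chain $T_1,\dots,T_l$ and let $e_u=e(T_u)$. Products of bounded centred univariate functions span a dense subspace of the $T_u$-components. So there are centred $\psi_{uv}$ with $|\psi_{uv}|\le1$ and
\[
c_u=\E\Big[f^{e_u}\prod_{v\in T_u}\psi_{uv}(X_v)\Big]>0 .
\]

\emph{Step 1 (the procedure).} We use colour coding \citep{alon}. Draw $\lceil\log p\rceil$ independent uniform colourings of the columns with colours in $[s]$. With probability tending to one, some colouring is \emph{good}: it gives $\iota(v)$ colour $v$ for every $v$.

Start with $q_c=0$. At stage $u=1,\dots,l$, for each colouring, compute the row sums
\[
S_{iv}=\sum_{c\text{ of colour }v}\psi_{uv}(x_{ic})\quad(v\in N_u),\qquad
S_{iv}=\sum_{c\text{ of colour }v}q_c\,\psi_{uv}(x_{ic})\quad(v\in T_u\setminus N_u).
\]
For each column $c$ whose colour $w$ lies in $N_u$, compute the column average
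\[
G_c=\frac{\sigma^{e_u}}{c_u\,n}\sum_{i=1}^n\mathrm{He}_{e_u}(y_i/\sigma)\,\psi_{uw}(x_{ic})\prod_{v\in T_u\setminus\{w\}}S_{iv}.
\]
Replace $q_c$ by the maximum of itself and, over these colourings, of $3G_c-1$ clipped to $[0,1]$.

\emph{Step 2 (means and fluctuations).} Fix $\iota$, the colourings and a deterministic $q\in[0,1]^p$ that vanishes on inactive columns. If $c$ is inactive, then $\E G_c=0$, because $\psi_{uw}(x_{ic})$ is centred and independent of the other factors. If the colouring is good, $c=\iota(w)$, and $q=1$ on $\iota(T_u\setminus N_u)$, then $\E G_c=1$. Indeed $\E[\mathrm{He}_e(y_i/\sigma)\mid x_i]=(f/\sigma)^e$, and every term of the expanded product that contains an inactive column has mean zero.

By the inequalities of Hoeffding and H\"older, each summand has $L_t$-norm at most $t^{O(1)}p^{(|N_u|-1)/2}$ for $t\ge2$. Take $t=2\log p$. By (F4) and Markov's inequality, $|G_c-\E G_c|\le1/3$ with probability at least $1-p^{-2}$ when $n\ge n_j^*(\log p)^C$. A union bound makes this hold for all stages, colourings and columns, and all $2^s$ binary vectors $q$ supported on the active columns. Since $G_c-\E G_c$ is affine in each $q_{c'}$, it then holds for all $q\in[0,1]^p$ with that support. On this event, by induction, after stage $u$ we have $q=0$ on inactive columns and $q=1$ on $\iota(T_1\cup\dots\cup T_u)$.

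\emph{Step 3 (the network).} The embedding stores the colours, the $\psi_{uv}(x_{ic})$ and the $\mathrm{He}_{e_u}(y_i/\sigma)$. Each stage is one row average and one column average, on $O(\log p)$ coordinates. The cell maps consist of products of boundedly many coordinates, scalings, maxima and clipping. Clipping their inputs at a large power of $p$ changes nothing with probability tending to one, and gives $\Lambda=p^{O(1)}$. With $r=B=0$ the capacity is $O(\log^2p)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
This is a direct-sum argument of the kind used for set disjointness \citep{baryossef}. Let $U$ be the set of staircase variables. As in the proof of \eqref{eq:closed}, no set $T$ of finite order has $|T\setminus U|=1$. By \eqref{eq:phi}, all one-variable components of $\varphi_i$ vanish. Hence, under $P_\iota$, each single training column $\xi_v=(x_{i\iota(v)})_{i\le n}$, $v\in U^c$, is independent of $W$.

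Fix the layout and let $Z$ be the board of Lemma~\ref{lem:sim}(b). Let $\mathcal I_v=I(\xi_v;Z\mid W)$ be the mutual information under $P_0$. By (F3), $\avg_\iota\mathcal I_v\le nb^{C_0}/m$, which tends to zero if $C>C_0$.

Under $P_0$ the blocks are independent given $(W,Z)$. Let $\ell_v$ be the conditional density of $\xi_v$ with respect to $\nu^n$. Bayes' rule gives $\Prob(z\mid\xi,W)=P_0(z\mid W)\prod_v\ell_v$, and this conditional probability is the same under $P_\iota$. Let $\tilde P$ be the law that draws $(W,\xi)$ from $P_\iota$ and then $Z$ from $P_0(\cdot\mid W)$. The law of $(W,\xi,Z)$ under $P_\iota$ has density $\prod_v\ell_v$ with respect to $\tilde P$. Under $\tilde P$ each $\xi_v$ is independent of $(W,Z)$, so Pinsker's inequality gives $\E_{\tilde P}|\ell_v-1|\le\sqrt{2\mathcal I_v}$. Therefore
\[
\TV(P_\iota,\tilde P)=\E_{\tilde P}\Big(1-\prod_v\ell_v\Big)_+\le\sum_v\E_{\tilde P}(1-\ell_v)_+\le\sum_v\sqrt{2\mathcal I_v}.
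\]
The law of $(W,\xi_j,Z)$ under $P_0$ has density $\ell_j$ with respect to its law under $\tilde P$. So the laws of $(W,\xi_j,Z)$ under $P_\iota$ and $P_0$ are at distance $o(1)$ on average over $\iota$. Given $(W,\xi_j,Z)$, the other columns of block $j$ have the same law under both: the product measure conditioned on agreeing with the bits of player $j$. Together these variables determine $\tilde y$, $\tilde q_{\iota(j)}$ and $\tilde q_J$, and Lemma~\ref{lem:blind} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
If $\iota'$ and $\iota$ have different images, the two regression functions are at squared $L_2$-distance at least $\min_v\kappa_v^2$. The Hellinger affinity of one row is then
\[
\E\exp\big(-(f(x_\iota)-f(x_{\iota'}))^2/(8\sigma^2)\big)\le e^{-c/\sigma^2}.
\]
The posterior mass of $\iota'$ is at most the square root of its likelihood ratio against $\iota$. So the expected posterior mass of wrong active sets is at most $p^se^{-cn/\sigma^2}\le p^{-3}$, and $\E\sum_c|\pi_c-\gamma_c|\le p^{-2}$. The loss of $\pi$ is the mean binary entropy of $|\pi_c-\gamma_c|$, which is $o(1/p)$ by concavity. Also $\pi_{\iota(j)}\to1$.

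For the bound on $\Delta$ we may pass to a subsequence on which $L_{\rm sel}=O(\log p/p)$. Since $-\log(1-q)\ge q$, this gives $\E q_J=O(\log p/p)$. For fixed $t\in(0,1)$, Markov's inequality gives $\Prob(q_J\ge p^{t-1})\to0$. By \eqref{eq:blind} and $\Lambda\ge p$, each of the $k$ variables has $q_{\iota(j)}\le2p^{t-1}$ with probability tending to one. Thus $q_{\iota(j)}\to0$, and each contributes at least $(1-t-o(1))\log p$ to $pL_{\rm sel}$. Let $t\downarrow0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:head}}

\begin{proof}[Proof of Proposition~\ref{prop:head}]
Let $n=r=B=\lceil C\log p\rceil$. Cell $(i,c)$ stores $\sign(y_ix_{ic})$ and $\sign(x_{ic})$ in coordinate $i$ of two vectors in $\mathbb R^n$. One column average, multiplied by $n$, gives every cell of column $c$ the vectors
\[
Q_c=(\sign(y_ix_{ic}))_{i\le n},\qquad K_c=(\sign x_{ic})_{i\le n}.
\]
Set $Q_0=K_0=0$. Apply a row layer with these queries and keys, and with values $K_c$. If $o_c$ is its output, $\langle Q_c,o_c\rangle$ is the softmax-weighted mean of the logits $\langle Q_c,K_{c'}\rangle$. It lies within $\log(p+1)$ below their maximum.

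For $c,c'\ge1$ each logit is a sum of $n$ independent signs. Its mean is $\varrho n$, with $\varrho=\E[\sign(y)f]>0$, if $\{c,c'\}$ is the active pair, and zero otherwise. For large $C$, Hoeffding's inequality puts all logits within $\varrho n/5$ of their means with probability tending to one, and $\log(p+1)\le\varrho n/5$. Then $\langle Q_c,o_c\rangle$ is at least $3\varrho n/5$ for active columns and at most $\varrho n/5$ for the others. A linear ramp between these values gives $q_c$.
\end{proof}

\end{document}
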